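# Exact minimax risk for the deconvolution of a density from mixtures under quadrant dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** One component of a finite mixture with known weights is to be recovered from $n$ observations blurred by ordinary smooth noise of order $\delta>1$. The observations are pairwise positive quadrant dependent, and their autocovariances have a sum of order at most $n^\theta$. Chesneau (2010a) bounded the mean integrated squared error of a linear wavelet estimator by a multiple of $(\rho_n/n^{1-\theta})^{2s/(2s+2\delta+4)}$, where $s$ is the smoothness and $\rho_n$ is determined by the weights. We replace $2\delta+4$ by $2\delta+3$. Under additional regularity conditions on the noise and the weights, we show that the new rate is minimax and cannot be attained adaptively, and we find the exact asymptotic minimax constant over Sobolev balls. These conditions cover Laplace and gamma noise with nondegenerate periodic or Lipschitz weights.

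**Keywords** Density deconvolution · Mixture · Quadrant dependence · Minimax lower bound · Pinsker constant · Adaptation.

**Mathematics Subject Classification** 62G07, 62G20, 62C20.

## 1 Motivations

The data are
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\ldots,n\}.\tag{1}$$
For each $v$, the error $\epsilon_v$ is independent of $X_v$ and has a known density $g$, ordinary smooth of order $\delta$. The variable $X_v$ has density $\sum_{d=1}^m w_d(v)f_d$. The weights $w_d(v)\ge0$ are known and add up to one over $d$, while $f_1,\ldots,f_m$ are unknown densities on $[-\Omega,\Omega]$. The target is one component $f_q$, and the criterion is the mean integrated squared error (MISE). The $Y_v$ are pairwise positive quadrant dependent (PPQD), with autocovariances whose sum is $O(n^\theta)$, $\theta\in[0,1)$.

This problem was posed by Chesneau (2010a). Using the coefficients of Maiboroda (1996), he obtained the rate $(\rho_n/n^{1-\theta})^{2s/(2s+2\delta+4)}$ over Besov balls $B^s_{p,r}(M)$ with $p\ge2$. He gave no lower bound, and left open whether thresholding can adapt to $s$. For independent data the rate $(\rho_n/n)^{2s/(2s+2\delta+1)}$ is available; see Chesneau (2010b), and Fan (1991) for $m=1$. Deconvolution under association, with $m=1$, is studied by Masry (2003), Comte et al. (2008) and Thuy and Phuong (2023). In particular, Comte et al. (2008) recover the independent rate when the *hidden* variables are associated with summable covariances, and the errors are i.i.d. and independent of them. That result does not cover (1), where positive dependence is assumed only for the observations. Exact minimax constants go back to Pinsker (1980) and, for independent density estimation, Efromovich and Pinsker (1982). We know of no published minimax rate or constant for the PPQD model (1).

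We first show that Chesneau's estimator, at another resolution level, achieves the exponent $2s/(2s+2\delta+3)$. We also treat $p<2$. Under conditions (G1) and (W1) below, this exponent is optimal and adaptation is impossible. Our main result, which also requires (G2) and (W2), is an asymptotic equivalent of the minimax risk over Sobolev balls. It shows that quadrant dependence raises the degree of ill-posedness by exactly one. For the lower bound we add an approximate white noise to the *distribution function* of the data. This noise is built from nonnegative functions, so that the PPQD property holds exactly, and no constant factor is lost in the construction.

Section 2 lists the assumptions and Section 3 the function classes. Two estimators are defined in Section 4. The results are stated in Section 5 and proved in Section 6.

## 2 Assumptions and notations

**Assumption on $f_1,\ldots,f_m$.** The components belong to the set $\mathcal D$ of densities vanishing outside $[-\Omega,\Omega]$.

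**Assumptions on $Y_1,\ldots,Y_n$.** The PPQD property (Lehmann 1966) means that, for $v\ne\ell$ and all $x,y$,
$$H_{v,\ell}(x,y)=\mathbb P(Y_v\le x,Y_\ell\le y)-\mathbb P(Y_v\le x)\mathbb P(Y_\ell\le y)\ge0 .$$
We also require that, for some numbers $b_0,\ldots,b_{n-1}\ge0$, the covariances satisfy
$$\mathbb C(Y_v,Y_\ell)=b_{|v-\ell|},\qquad \sum_{u=1}^{n-1}b_u\le S_n,\tag{2}$$
where $S_n$ is given and $\inf_nS_n>0$. Chesneau's setting corresponds to $S_n=Sn^\theta$.

**Assumptions on $g$.** Write $\mathcal F(u)(x)=\int u(y)e^{-ixy}dy$. Throughout, $g$ has a finite variance, as (2) requires, and for some $\delta>1$ and $c_*>0$,
$$|\mathcal F(g)(x)|\ge c_*(1+x^2)^{-\delta/2},\qquad x\in\mathbb R.\tag{3}$$
The next two conditions are used only where they are mentioned.

- **(G1)** $|\mathcal F(g)(x)|+|x\,\mathcal F(g)'(x)|\le C|x|^{-\delta}$ for $x\neq0$.
- **(G2)** $x^\delta\mathcal F(g)(x)$ tends to a complex number $c_g\ne0$ as $x\to+\infty$.

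Conditions of this type are classical; see Fan (1991). They hold for Laplace laws, gamma laws of shape $\delta$, and convolutions of these.

**Assumptions on the weights.** The matrix $\Gamma_n=\big(n^{-1}\sum_vw_k(v)w_d(v)\big)_{k,d}$ is supposed invertible. Put
$$a_q(v)=\sum_{d=1}^m(\Gamma_n^{-1})_{q,d}\,w_d(v),\qquad \rho_n=\frac1n\sum_{v=1}^na_q^2(v)=(\Gamma_n^{-1})_{q,q}\ge1 .$$
Then $n^{-1}\sum_va_q(v)w_d(v)=\mathbf 1_{\{d=q\}}$. The lower bounds use the following conditions, with $C$ independent of $n$.

- **(W1)** $\max_va_q^2(v)\le C\rho_n$ and $\max_d|(\Gamma_n^{-1})_{q,d}|\le C\rho_n$.
- **(W2)** For a fixed integer $P\ge1$, $\max_{v\le n-P}|a_q(v+P)-a_q(v)|\le C\sqrt{\rho_n}/n$.

If $\Gamma_n^{-1}$ is bounded, then (W1) holds. If in addition the weights have a fixed period, or are fixed Lipschitz functions of $v/n$, then (W2) holds. This includes $m=1$. The conditions also allow $\rho_n\to\infty$: take $m=2$, $n$ even and $w_1(v)=(1+(-1)^v\eta_n)/2$ with $\eta_n\downarrow0$, so that $a_1(v)=1+(-1)^v/\eta_n$.

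**Risk.** We set
$$z_n=\frac{2\rho_nS_n}{n},\qquad \kappa=2\delta+3,$$
and assume that $z_n$ is bounded. For an estimator $\tilde f$ and a class $\mathcal A$, let
$$\mathcal R_n(\tilde f,\mathcal A)=\sup\ \mathbb E\int_{-\Omega}^{\Omega}(\tilde f-f_q)^2 .$$
For each $n$, the supremum runs over all components with $f_q\in\mathcal A$ and all joint laws in (1) for which $Y_1,\ldots,Y_n$ are PPQD and satisfy (2).

## 3 Wavelets, Besov balls and Sobolev balls

**Wavelet basis.** Let $\phi,\psi$ be compactly supported orthonormal father and mother wavelets of class $\mathcal C^\upsilon$, with $\upsilon>\max(s,\delta+2)$. Write $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, define $\psi_{j,k}$ likewise, and put $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. Let $\Lambda_j$ be the set of $k$ for which the support of $\phi_{j,k}$ or $\psi_{j,k}$ meets $[-\Omega,\Omega]$. It has $O(2^j)$ elements. We work on the line, as the Fourier computations of Chesneau (2010a) do. Jumps at $\pm\Omega$ are covered by the remark after the proof of Theorem 1.

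**Besov balls.** For $s>0$ and $p,r\in[1,\infty]$, the ball $B^s_{p,r}(M)$ is defined by
$$\|f\|_{s,p,r}=\|\alpha_{0,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^r}\le M .$$
This norm is equivalent to the usual Besov norm (Meyer 1992). In particular, for an integer $l>s$, it satisfies the interpolation inequality
$$\|u\|_{s,p,r}\le C\|u\|_p^{1-s/l}\big(\|u\|_p+\|u^{(l)}\|_p\big)^{s/l}.\tag{4}$$
We put
$$s_*=s-(1/p-1/2)_+,\qquad r_n=z_n^{2s_*/(2s_*+\kappa)} .$$

**Sobolev balls.** For real $s>0$, let
$$|f|_s^2=\frac1{2\pi}\int|x|^{2s}|\mathcal F(f)(x)|^2dx,\qquad W^s(M)=\{f:|f|_s\le M\}.$$
Part of the radius is used up by the requirement that $f$ be a density on $[-\Omega,\Omega]$. We therefore set $M_0=\inf_{f\in\mathcal D}|f|_s$ and $Q=M^2-M_0^2$.

## 4 Linear estimators

Both estimators are based on
$$Z(x)=\frac1{n\,\mathcal F(g)(x)}\sum_{v=1}^na_q(v)e^{-ixY_v}.$$
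The first is the estimator of Chesneau (2010a),
$$\widehat f=\sum_{k\in\Lambda_{j_0}}\widehat\alpha_{j_0,k}\phi_{j_0,k},\qquad \widehat\alpha_{j,k}=\frac1{2\pi}\int\overline{\mathcal F(\phi_{j,k})}(x)Z(x)\,dx,$$
except that $j_0$ is now the smallest nonnegative integer with $2^{j_0}\ge z_n^{-1/(2s_*+\kappa)}$.

The second is defined under (G2), when $Q>0$. Let
$$h_n=\left(\frac{s\,z_n}{\pi|c_g|^2Q(s+\kappa)(2s+\kappa)}\right)^{1/(2s+\kappa)},$$
and define $\widehat f^*$ by $\mathcal F(\widehat f^*)=K_nZ$, where
$$K_n(x)=\begin{cases}1,&|x|\le h_n^{-1/2},\\ (1-|h_nx|^s)_+,&|x|>h_n^{-1/2}.\end{cases}$$
This is Pinsker's filter with the low frequencies left untouched.

## 5 Upper and lower bounds

**Theorem 1** *Under the standing assumptions of Section 2, if $s_*>0$, then*
$$\mathcal R_n\big(\widehat f,B^s_{p,r}(M)\big)\le Cr_n .$$
*For $p\ge2$ and $S_n=Sn^\theta$, the bound is $C(\rho_n/n^{1-\theta})^{2s/(2s+2\delta+3)}$.*

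The gain comes from bounding all the coefficients of a level together.

**Theorem 2** *Assume (G1), (W1) and $z_n\to0$. If $p<2$, assume also $s\ge1/p$. Let $f_0\in\mathcal D$ be continuous, with $\|f_0\|_{s,p,r}<M$. There are $c,c'>0$ such that, for all large $n$, every estimator with $R:=\mathcal R_n(\tilde f,B^s_{p,r}(M))\le c'$ satisfies*
$$\mathcal R_n(\tilde f,\{f_0\})\ge c\,z_n\max(R,r_n)^{-\kappa/(2s_*)}.\tag{5}$$
*In particular, $\inf_{\tilde f}\mathcal R_n(\tilde f,B^s_{p,r}(M))\asymp r_n$.*

By (5), an estimator that attains $r_n$ on the ball does no better than $r_n$ at the single density $f_0$, even if $f_0$ is infinitely differentiable. It is thus not rate optimal on any ball with a larger $s_*$ that contains $f_0$. Under (G1) and (W1), this answers Chesneau's question in the negative, for thresholding and for every other method.

**Theorem 3** *Assume (G1), (G2), (W1), (W2) and $z_n\to0$. Let $s>0$ and $M>M_0$. Then, as $n\to\infty$,*
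$$\inf_{\tilde f}\mathcal R_n(\tilde f,W^s(M))\sim\mathcal R_n(\widehat f^*,W^s(M))\sim R_n^*,$$
*where*
$$R_n^*=\frac1\kappa\Big((2s+\kappa)(M^2-M_0^2)\Big)^{\frac{\kappa}{2s+\kappa}}\left(\frac{2s\,\rho_nS_n}{\pi|c_g|^2(s+\kappa)\,n}\right)^{\frac{2s}{2s+\kappa}} .$$

This is Pinsker's expression for noise variance $z_n$ and an operator whose symbol has modulus $|c_g||x|^{-\delta-1}$. The operator is convolution by $g$ followed by one integration.

The lower bounds persist in two smaller models.

**Proposition 1**

*(a) Theorem 3 remains true if the supremum defining $\mathcal R_n$ is restricted to associated vectors $(Y_1,\ldots,Y_n)$. When $m=1$, they may also be taken strictly stationary.*

*(b) Suppose that $1/\mathcal F(g)$ is a polynomial, as for Laplace noise or gamma noise of integer shape. Then Theorems 2 and 3 remain true if the errors are required to be i.i.d. and independent of $(X_1,\ldots,X_n)$.*

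In (b), as everywhere in this paper, the PPQD condition concerns the $Y_v$ and not the $X_v$. The least favourable laws depend on $n$.

## 6 Proofs

The constants $C$ do not depend on $n$, on the level $j$ or on the scale $h$. We use Hoeffding's identity in the following form (Lehmann 1966; Newman 1980). If $U,V$ are square integrable and $u_1,u_2$ are Lipschitz, then
$$\mathbb C(u_1(U),u_2(V))=\iint u_1'(x)\overline{u_2'(y)}\ \mathbb C(\mathbf 1_{\{U\le x\}},\mathbf 1_{\{V\le y\}})\,dx\,dy.\tag{6}$$

### 6.1 Upper bounds

The first lemma bounds covariances one frequency at a time. Comte et al. (2008, Remark 4.1 of the arXiv version) do the same for associated inputs.

**Lemma 1** *The process $Z^0=Z-\mathcal F(f_q)$ is centred, and*
$$\mathbb E|Z^0(x)|^2\le\frac{\rho_n/n+z_nx^2}{|\mathcal F(g)(x)|^2}\le Cz_n(1+|x|)^{2\delta+2}.$$

**Proof of Lemma 1.** We have $\mathbb Ee^{-ixY_v}=\mathcal F(g)(x)\sum_dw_d(v)\mathcal F(f_d)(x)$, so $Z^0$ is centred. By (6) and $H_{v,\ell}\ge0$,
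$$|\mathbb C(e^{-ixY_v},e^{-ixY_\ell})|\le x^2b_{|v-\ell|},\qquad v\ne\ell .$$
The variances are at most $1$, and $\sum_v|a_q(v)a_q(v+u)|\le n\rho_n$ for each lag $u$. This gives the first inequality. The second follows from (3) and $\inf S_n>0$. □

**Proof of Theorem 1.** By Plancherel's theorem and a change of variables, the numbers $2^{-j/2}(\widehat\alpha_{j,k}-\alpha_{j,k})$, $k\in\mathbb Z$, are the Fourier coefficients of the $2\pi$-periodic function
$$\Psi(x)=\sum_{l\in\mathbb Z}\overline{\mathcal F(\phi)}(x+2\pi l)\,Z^0\big(2^j(x+2\pi l)\big).$$
We have $|\mathcal F(\phi)(x)|\le C(1+|x|)^{-\upsilon}$ and $\upsilon>\delta+2$. Minkowski's inequality and Lemma 1 therefore give
$$\big(\mathbb E|\Psi(x)|^2\big)^{1/2}\le Cz_n^{1/2}2^{j(\delta+1)}\sum_l(1+|x+2\pi l|)^{\delta+1-\upsilon}\le Cz_n^{1/2}2^{j(\delta+1)} .$$
By Parseval's identity, $\sum_k\mathbb E|\widehat\alpha_{j,k}-\alpha_{j,k}|^2\le Cz_n2^{j\kappa}$.

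Moreover $\sum_k\beta_{j,k}^2\le C2^{-2js_*}$. This follows from Hölder's inequality on $\Lambda_j$ if $p\ge2$, and from $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ if $p<2$. Hence the MISE is at most $C(z_n2^{j_0\kappa}+2^{-2j_0s_*})\le Cr_n$. □

*Remark.* The same rate is attainable if $f_q$ merely agrees on $[-\Omega,\Omega]$ with an element of $B^s_{p,r}(M)$. Take $K\in C_c^\infty(0,\Omega)$ with integral one and vanishing moments of orders $1,\ldots,\lceil s\rceil$. On $[0,\Omega]$, use the estimator with Fourier transform $\mathcal F(K)(2^{-j_0}x)Z(x)$, and on $[-\Omega,0)$ use the reflected kernel. The bias involves only values of $f_q$ in $[-\Omega,\Omega]$, so its squared norm is $O(2^{-2j_0s_*})$. Lemma 1 bounds the integrated variance by $Cz_n2^{j_0\kappa}$.

**Proof of the upper bound in Theorem 3.** Put $V_n=z_nh_n^{-\kappa}/(\pi|c_g|^2)$. The definition of $h_n$ gives
$$V_n\int_0^1x^{\kappa-1+s}(1-x^s)\,dx=Qh_n^{2s},\qquad V_n\int_0^1x^{\kappa-1}(1-x^s)\,dx=R_n^*.\tag{7}$$
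We claim that
$$\liminf_{A\to\infty}\ \inf_{f\in\mathcal D}\ \frac1{2\pi}\int_{-A}^A|x|^{2s}|\mathcal F(f)(x)|^2dx\ge M_0^2 .$$
Otherwise, weak compactness and Fatou's lemma yield a probability measure on $[-\Omega,\Omega]$ for which the same expression, integrated over $\mathbb R$, is below $M_0^2$. Its Fourier transform is square integrable, so it has a density. This contradicts the definition of $M_0$.

Uniformly over $W^s(M)\cap\mathcal D$, the integrated squared bias of $\widehat f^*$ is therefore at most
$$\frac{h_n^{2s}}{2\pi}\int_{|x|>h_n^{-1/2}}|x|^{2s}|\mathcal F(f_q)(x)|^2dx\le(Q+o(1))h_n^{2s}.$$
By Lemma 1, (G2) and dominated convergence, the integrated variance is at most
$$(1+o(1))\,V_n\int_0^1x^{\kappa-1}(1-x^s)^2dx .$$
By (7), the two bounds add up to $(1+o(1))R_n^*$. □

### 6.2 Tools for the lower bounds

Put $t_d=(\Gamma_n^{-1})_{q,d}/\rho_n$, $\tau_v=a_q(v)/\rho_n$ and $\bar\tau=\max_v|\tau_v|$. Then $t_q=1$, $\sum_dt_dw_d(v)=\tau_v$ and $\sum_v\tau_v^2=n/\rho_n$. Under (W1), $|t_d|\le C$ and $\bar\tau^2\le C/\rho_n\le C$.

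All our components will have the form
$$f_d=f_0+t_du,\qquad d\in\{1,\ldots,m\},\tag{8}$$
where $u$ has vanishing moments of orders $0,1,2$. Then $Y_v$ has density $g*(f_0+\tau_vu)$, and its variance does not depend on $v$.

Conversely, any vector with these marginal densities is of the form (1). To see this, draw $X_v$ from the conditional law of the signal given that signal plus independent noise equals $Y_v$, and set $\epsilon_v=Y_v-X_v$. So we only have to construct the law of $(Y_1,\ldots,Y_n)$.

We do this by making the $Y_v$ conditionally independent, with random distribution functions $F_v$. Then $Y_v$ has distribution function $\mathbb EF_v$, and
$$H_{v,\ell}(x,y)=\mathbb C\big(F_v(x),F_\ell(y)\big),\qquad v\ne\ell.\tag{9}$$
We write $F_0$ for the distribution function with density $g*f_0$.

Fix an even integer $\nu>\delta+3$, and let $\mathcal S$ be the set of $\nu$-th derivatives of real functions in $C_c^\infty(\mathbb R)$. For $\varphi\in\mathcal S$ with compactly supported primitive $\Phi$, and for $h>0$, define
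$$D_h\varphi(y)=h^{-\delta}\int\Phi(y-x/h)\,g(x)\,dx .$$
This function is Lipschitz and integrable, with integral zero. Given points $y_k$, write $u^{[k]}(y)=h^{-1/2}u((y-y_k)/h)$. Then
$$\big(h^{\delta+1}(D_h\varphi)^{[k]}\big)'=g*\varphi^{[k]},\qquad \|h^{\delta+1}u^{[k]}\|_1^2=h^\kappa\|u\|_1^2.\tag{10}$$
Under (G2), let $G_0(x)=c_gx^{-\delta}$ and $G_0(-x)=\overline{G_0(x)}$ for $x>0$. Define $D_0\varphi$ by $\mathcal F(D_0\varphi)=G_0\mathcal F(\Phi)$.

**Lemma 2** *Let $\varphi\in\mathcal S$. Under (G1), $\sup_{h>0}\|D_h\varphi\|_1<\infty$. Under (G1) and (G2), $D_h\varphi\to D_0\varphi$ in $\mathbb L^1$ as $h\to0$, and $0$ belongs to the support of $g$.*

**Proof of Lemma 2.** The Cauchy–Schwarz inequality with weight $a^2+y^2$, optimized in $a$, gives Carlson's inequality
$$\|u\|_1^2\le2\pi\|u\|_2\,\|yu(y)\|_2.\tag{11}$$
We have $\mathcal F(D_h\varphi)=G_h\mathcal F(\Phi)$, where $G_h(x)=h^{-\delta}\mathcal F(g)(x/h)$ satisfies $|G_h(x)|+|xG_h'(x)|\le C|x|^{-\delta}$. The Schwartz function $\mathcal F(\Phi)$ vanishes at $0$ to order at least $\nu-1>\delta+2$. So $G_h\mathcal F(\Phi)$ and its derivative are dominated by a fixed function in $\mathbb L^2$, and (11) proves the first claim.

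Under (G2), $G_h\to G_0$ pointwise away from $0$. Hence $D_h\varphi\to D_0\varphi$ in $\mathbb L^2$, and then in $\mathbb L^1$ by (11). If $g$ vanished almost everywhere near $0$, then $D_h\varphi$ would vanish on any given compact set for small $h$. This is impossible for $\varphi\ne0$, since then $D_0\varphi\ne0$. □

### 6.3 Proof of Theorem 2

Choose a compact interval $I$ of positive length on which $f_0$ is bounded away from zero. Choose $\varphi\in\mathcal S$ supported in $(0,1)$, with $\|\varphi\|_2=1$. For a small constant $c_1\in(0,1]$, put
$$\gamma^2=4\max(R,r_n),\qquad h=(\gamma/c_1)^{1/s_*}.$$
Once $c_1$ is fixed, we have $h\le\min(1,|I|)$ for small $c'$ and large $n$. Let $N=\lfloor|I|/h\rfloor$ if $p\ge2$, and $N=1$ otherwise. Take $N$ disjoint intervals $(y_k,y_k+h)\subset I$ and define
$$u_\omega=\gamma N^{-1/2}\sum_{k=1}^N\omega_k\varphi^{[k]},\qquad\omega\in\{-1,1\}^N .$$
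Then $\|u_\omega\|_2=\gamma$. By (4) and the assumption on $s$,
$$\|u_\omega\|_{s,p,r}\le C\gamma(Nh)^{1/p-1/2}h^{-s}\le Cc_1,\qquad\|u_\omega\|_\infty\le C\gamma(Nh)^{-1/2}\le Cc_1 .$$
For small $c_1$, (8) with $u=u_\omega$ thus defines densities, and $f_q\in B^s_{p,r}(M)$. Let $\mathbb P_\omega$ be the law of *independent* observations with these components. It belongs to the model, so the MISE of $\tilde f$ under $\mathbb P_\omega$ is at most $R$.

We now construct a law whose components all equal $f_0$. Put $E_k=\gamma N^{-1/2}h^{\delta+1}(D_h\varphi)^{[k]}$. By (10) and Lemma 2,
$$\sum_k|E_k'|\le g*|u_\omega|\le Cc_1F_0',\qquad\sum_k\|E_k\|_1^2\le C\gamma^2h^\kappa.\tag{12}$$
Let $\alpha=c_2z_n/(\gamma^2h^\kappa)$ with $0<c_2\le1/2$. Since $\gamma^2h^\kappa\ge r_n^{1+\kappa/(2s_*)}=z_n$, we have $\alpha\le1/2$. Draw $\omega$ uniformly. Independently, make one of the following choices, the same for all $v$:
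$$F_v=\begin{cases}F_0+\tau_v\sum_k\omega_kE_k&\text{with probability }\alpha,\\ F_0+\bar\tau\sum_k\omega_k|E_k|&\text{with probability }\alpha,\\ F_0&\text{with probability }1-2\alpha.\end{cases}$$
The perturbations are Lipschitz and vanish at infinity. By (12), the $F_v$ are therefore distribution functions when $c_1$ is small. We have $\mathbb EF_v=F_0$, and (9) gives
$$H_{v,\ell}(x,y)=\alpha\sum_k\Big(\tau_v\tau_\ell E_k(x)E_k(y)+\bar\tau^2|E_k(x)E_k(y)|\Big)\ge0 .$$
As $\int E_k=0$, all covariances at nonzero lags are equal to
$$\alpha\bar\tau^2\sum_k\|E_k\|_1^2\le Cc_2z_n/\rho_n=2Cc_2S_n/n .$$
So (2) holds for small $c_2$.

This law dominates the measure $\alpha2^{-N}\sum_\omega\mathbb P_\omega$. In $\mathbb L^2([-\Omega,\Omega])$ we have $\|\tilde f-f_0\|^2\ge\gamma^2/2-\|\tilde f-f_0-u_\omega\|^2$. Therefore
$$\mathcal R_n(\tilde f,\{f_0\})\ge\alpha(\gamma^2/2-R)\ge\alpha\gamma^2/4=c_2z_nh^{-\kappa}/4,$$
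which is (5).

If $R\le r_n$, then (5) gives $R\ge\mathcal R_n(\tilde f,\{f_0\})\ge cr_n$. Together with Theorem 1, this proves the last assertion. □

### 6.4 Proof of the lower bound in Theorem 3

Taking absolute values, as above, loses a constant factor. The next lemma avoids this loss. It writes the perturbations of $F_0$ exactly as combinations of nonnegative functions $A_j$. The sum $\sum_j\|A_j\|_1^2$ will control the covariances, and the squared coefficients will control the Fisher information.

**Lemma 3** *Assume (G1) and (G2). Let $\eta\in(0,1)$, let $T$ be sufficiently large, and put $\Xi=\{\pi l/T:l\in\mathbb N\}\cap[\eta,1)$. There are functions $\varphi_\xi\in\mathcal S$, $\xi\in\Xi$, supported in $[-T,2T]$ and orthonormal in $\mathbb L^2([0,T])$, with*
$$|\varphi_\xi|_s^2<(1+3\eta)\xi^{2s}.\tag{13}$$
*There are also an integer $J$ and real numbers $c_{\xi,j}$ such that, for every small $h$, some nonnegative, integrable, Lipschitz functions $A_1,\ldots,A_J$ satisfy*
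$$D_h\varphi_\xi=\sum_jc_{\xi,j}A_j,\qquad\sum_j\|A_j\|_1^2\le(1+3\eta)T,\qquad\sum_jc_{\xi,j}^2\le(1+3\eta)|c_g|^2\xi^{1-\kappa},\tag{14}$$
$$|A_j'|\le C\Big(\mathbf 1_{[-T,2T]}+\sum_\xi|(D_h\varphi_\xi)'|\Big)\quad\text{almost everywhere}.\tag{15}$$

**Proof of Lemma 3.** Take a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[0,1]$ and supported in $[-\eta/2,1+\eta/2]$. Set
$$e_\xi(y)=\sqrt{2/T}\,\chi(y/T)e^{i\xi y},\qquad\varphi_\xi=(i\xi)^{-\nu}(\operatorname{Im}e_\xi)^{(\nu)} .$$
On $[0,T]$ we have $\varphi_\xi(y)=\sqrt{2/T}\sin(\xi y)$, which gives orthonormality. By the Riemann–Lebesgue lemma, for any complex number $a$ and uniformly in $\xi\in[\eta,1]$,
$$\|\operatorname{Im}(ae_\xi)\|_2^2\longrightarrow|a|^2\|\chi\|_2^2\le(1+\eta)|a|^2\qquad(T\to\infty).\tag{16}$$

Let $\mu$ be a $\mathcal C^1$ function with $\mu(-x)=\overline{\mu(x)}$ and with $\mu'$ of polynomial growth. Let $\mathcal M_\mu$ be the Fourier multiplier with symbol $\mu$. It commutes with taking imaginary parts, and
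$$(\mathcal M_\mu e_\xi-\mu(\xi)e_\xi)(y)=\sqrt{2/T}\,e^{i\xi y}\chi_1(y/T),\qquad\mathcal F(\chi_1)(x)=\big(\mu(\xi+x/T)-\mu(\xi)\big)\mathcal F(\chi)(x).$$
Both $\mathcal F(\chi_1)$ and its derivative are $O(1/T)$ in $\mathbb L^2$. By (11), $\mathcal M_\mu e_\xi-\mu(\xi)e_\xi$ is thus $O(1/T)$ in $\mathbb L^2$ and $O(T^{-1/2})$ in $\mathbb L^1$, uniformly in $\xi$.

The choice $\mu(x)=|x|^{s+\nu}$, together with (16), proves (13). The choice $\mu(x)=-ix^{\nu-1}G_0(x)$ shows that, for large $T$, the function $U_\xi=\xi^{-\delta-1}\operatorname{Im}(-ic_ge_\xi)$ satisfies
$$\|D_0\varphi_\xi-U_\xi\|_1<\eta|c_g|/2,\qquad\|U_\xi\|_2^2<(1+2\eta)|c_g|^2\xi^{1-\kappa}.$$

Fix such a $T$ and a small mesh $\Delta>0$. The first functions $A_j$ are the hat functions
$$\Delta^{-1/2}(1-|y/\Delta-l|)_+,\qquad l\in\mathbb Z,\quad l\Delta\in[-\eta T/2,(1+\eta/2)T],$$
with coefficients $\Delta^{1/2}U_\xi(l\Delta)$. Their squared $\mathbb L^1$ norms add up to at most $(1+\eta)T+\Delta\le(1+2\eta)T$. The squared coefficients form a Riemann sum for $\|U_\xi\|_2^2$, so they add up to at most $(1+2\eta)|c_g|^2\xi^{1-\kappa}$ for small $\Delta$.

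The resulting combination is the piecewise linear interpolant of $U_\xi$. Let $R_\xi$ be $D_h\varphi_\xi$ minus this interpolant. By Lemma 2, $\|R_\xi\|_1\le\eta|c_g|$ for a fixed small $\Delta$ and all small $h$.

Put $\beta^2=\eta|c_g|^2/2$ and complete the family with the functions $R_\xi^+/\beta$ and $R_\xi^-/\beta$, $\xi\in\Xi$. These have coefficients $\beta$ and $-\beta$ in the expansion of $D_h\varphi_\xi$, and $0$ in the other expansions. The expansions are now exact. Each sum of squared coefficients grows by $\eta|c_g|^2\le\eta|c_g|^2\xi^{1-\kappa}$. The sum of squared norms grows by at most $2\eta\,\#\Xi\le2\eta T/\pi<\eta T$. This proves (14), and (15) is immediate from the construction. □

We now prove the lower bound. The prior is Pinsker's Gaussian prior, localized on small intervals as in Golubev and Nussbaum (1990). Fix $\eta\in(0,1)$. Take $T$ so large that Lemma 3 applies and
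$$\frac\pi T\sum_{\xi\in\Xi}\xi^{\kappa-1+s}(1-\xi^s)\le(1+3\eta)\int_0^1x^{\kappa-1+s}(1-x^s)\,dx,\tag{17}$$
$$\frac\pi T\sum_{\xi\in\Xi}\xi^{\kappa-1}(1-\xi^s)\ge\int_0^1x^{\kappa-1}(1-x^s)\,dx-\eta.\tag{18}$$
Constants may now depend on $\eta$ and $T$. Write $h=h_n$ and $L=\log(1/h)$. Then $L\to\infty$, and $L=O(\log n)$ because $nz_n$ is bounded away from zero.

*Step 1: the prior.* Choose $f_0\in\mathcal D\cap C^\infty(\mathbb R)$, positive on $(-\Omega,\Omega)$, with
$$|f_0|_s^2<M^2-Q/(1+3\eta).$$
Such a density exists because the right side exceeds $M_0^2$. It suffices to contract a near minimizer slightly, mollify it, and mix it with a small multiple of a smooth element of $\mathcal D$ that is positive on $(-\Omega,\Omega)$. Since $0$ is in the support of $g$, both $f_0$ and $F_0'=g*f_0$ are bounded away from zero on $I=[-\Omega/2,\Omega/2]$.

Take $N\asymp1/h$ disjoint intervals $y_k+h[-T,2T]$ in $I$, and put
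$$u_\vartheta=\sum_{k=1}^N\sum_{\xi\in\Xi}\vartheta_{k,\xi}\varphi_\xi^{[k]},\qquad\sigma_\xi^2=\frac{\pi V_n\xi^{\kappa-1}}{(1+3\eta)^3TN}\asymp h^{2s+1}.$$
Let the $\vartheta_{k,\xi}$ be independent centred Gaussian variables with variances $\sigma_\xi^2(\xi^{-s}-1)$. Define
$$\Theta=\Big\{\vartheta:\ \max_{k,\xi}|\vartheta_{k,\xi}|\le Lh^{s+1/2},\quad|f_0+u_\vartheta|_s\le M\Big\}.$$

We show that $\mathbb P(\vartheta\notin\Theta)=O(h)$. By Gaussian tail bounds, the first condition fails with probability $O(h)$. When it holds, $\|u_\vartheta\|_\infty\le CLh^s$. The cross term in $|f_0+u_\vartheta|_s^2$ is then at most $2|f_0|_{2s}\|u_\vartheta\|_2=o(1)$. By (13), (17) and (7),
$$\mathbb E|u_\vartheta|_s^2=Nh^{-2s}\sum_\xi\sigma_\xi^2(\xi^{-s}-1)|\varphi_\xi|_s^2\le Q/(1+3\eta).$$
We also have $|u_\vartheta|_s^2\le Ch^{-2s}\sum\vartheta_{k,\xi}^2$. For integer orders this follows from the disjointness of the intervals, and for other orders from Hölder's inequality. In standard normal coordinates, $|u_\vartheta|_s^2$ is thus a nonnegative quadratic form with trace at most $Q$ and operator norm $O(h)$. Its variance is $O(h)$, and Chebyshev's inequality proves the claim.

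For $\vartheta\in\Theta$ and large $n$, (8) with $u=u_\vartheta$ defines elements of $\mathcal D$, and $f_q\in W^s(M)$.

*Step 2: a slowly varying noise.* Put $\lambda=L^{-P/(4n)}$, with $P$ as in (W2). Then
$$\lambda\to1,\qquad n(1-\lambda)\sim(P/4)\log L\to\infty .$$
Let $e_1,\ldots,e_n$ be independent standard normal variables. Set $\zeta_v=e_v$ for $v\le P$, and $\zeta_v=\lambda\zeta_{v-P}+\sqrt{1-\lambda^2}\,e_v$ for $v>P$. This sequence is stationary. Its covariances at positive lags are nonnegative and add up to at most $1/(1-\lambda)$.

Let $\Sigma$ be its covariance matrix, and let $\tau=(\tau_v)_{v\le n}$. Writing $\tau_v-\lambda\tau_{v-P}=(1-\lambda)\tau_v+\lambda(\tau_v-\tau_{v-P})$ and using (W1) and (W2), we get
$$\begin{aligned}\tau^\top\Sigma^{-1}\tau&=\sum_{v\le P}\tau_v^2+\sum_{v>P}\frac{(\tau_v-\lambda\tau_{v-P})^2}{1-\lambda^2}\\&\le\frac C{\rho_n}+\frac{\big((1-\lambda)\sqrt n+C/\sqrt n\big)^2}{(1-\lambda^2)\rho_n}=(1+o(1))\frac{(1-\lambda)n}{2\rho_n}.\end{aligned}\tag{19}$$

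For $v\le P$, the sequence $(\lambda^{-l}\zeta_{v+lP})_l$ has independent centred Gaussian increments. Its variance is at most $\lambda^{-2n/P}=L^{1/2}$. The exponential form of Doob's inequality gives
$$\mathbb P\big(\max_v|\zeta_v|>L\big)\le2P\exp(-L^{3/2}/2).\tag{20}$$
Let $\bar\zeta_v=\max(-L,\min(\zeta_v,L))$, which is centred. A Gaussian pair with nonnegative correlation is positive quadrant dependent (Lehmann 1966). Hence (6) yields
$$0\le\mathbb C(\bar\zeta_v,\bar\zeta_\ell)\le\mathbb C(\zeta_v,\zeta_\ell).\tag{21}$$

*Step 3: the observations.* Take independent copies $(\zeta_{v,k,j})_v$ of this sequence, for $k\le N$ and $j\le J$, independent of $\vartheta$. Put
$$A_{k,j}=h^{\delta+1}A_j^{[k]},\qquad\sigma^2=\frac{(1-\lambda)S_n}{(1+3\eta)TNh^\kappa}.$$
Since $S_n\le nz_n$, we have $\sigma^2\le CLh^{2s+1}$. For fixed $\vartheta\in\Theta$, define
$$F_v=F_0+\sum_{k,j}\Big(\tau_v\sum_\xi c_{\xi,j}\vartheta_{k,\xi}+\sigma\bar\zeta_{v,k,j}\Big)A_{k,j}.\tag{22}$$
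The coefficients in (22) are $O(L^2h^{s+1/2})$. By (15) and (10),
$$\sum_{k,j}|A_{k,j}'|\le Ch^{-1/2}(\mathbf 1_I+g*\mathbf 1_I)\le Ch^{-1/2}F_0' .$$
So $|F_v'-F_0'|\le CL^2h^sF_0'$. The $A_{k,j}$ vanish at infinity, and $F_v$ is therefore a distribution function for large $n$.

Let $Y_v=F_v^{-1}(U_v)$, where $U_1,\ldots,U_n$ are i.i.d. uniform on $(0,1)$ and independent of everything else. By (14) and (10), $Y_v$ has density $g*(f_0+\tau_vu_\vartheta)$. By (9) and (21),
$$H_{v,\ell}(x,y)=\sigma^2\,\mathbb C(\bar\zeta_v,\bar\zeta_\ell)\sum_{k,j}A_{k,j}(x)A_{k,j}(y)\ge0 .$$
The covariances depend only on the lag, and
$$\sum_{u=1}^{n-1}b_u\le\frac{\sigma^2}{1-\lambda}\,Nh^\kappa\sum_j\|A_j\|_1^2\le S_n .$$
Thus, for each $\vartheta\in\Theta$, the vector $Y=(Y_1,\ldots,Y_n)$ belongs to the model, with $f_q=f_0+u_\vartheta$.

*Step 4: comparison with a Gaussian experiment.* Suppose that one observes all the variables
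$$O_{v,k,j}=\tau_v\sum_\xi c_{\xi,j}\vartheta_{k,\xi}+\sigma\zeta_{v,k,j}.$$
By (14) and (19), the diagonal entry of the Fisher information for $\vartheta_{k,\xi}$ is
$$\frac{\tau^\top\Sigma^{-1}\tau}{\sigma^2}\sum_jc_{\xi,j}^2\le(1+o(1))(1+3\eta)^2\frac{TN\xi^{1-\kappa}}{\pi V_n}\le\sigma_\xi^{-2}$$
for large $n$. A positive definite matrix $B$ satisfies $(B^{-1})_{ii}\ge1/B_{ii}$. Applying this to the posterior precision matrix shows that the posterior variance of $\vartheta_{k,\xi}$ is at least $\sigma_\xi^2(1-\xi^s)$. By (18) and (7), every randomized estimator $\vartheta^*$ based on $O$ satisfies
$$\mathbb E\|\vartheta^*-\vartheta\|_{\ell^2}^2\ge N\sum_\xi\sigma_\xi^2(1-\xi^s)\ge\frac{R_n^*-\eta V_n}{(1+3\eta)^3}.\tag{23}$$

Now let $\tilde f$ be any estimator, which we may assume square integrable. Let $\tilde\vartheta_{k,\xi}$ be the projection of
$$\int_{y_k}^{y_k+hT}(\tilde f-f_0)\,\varphi_\xi^{[k]}$$
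onto $[-Lh^{s+1/2},Lh^{s+1/2}]$. For $\vartheta\in\Theta$, Bessel's inequality gives
$$\|\tilde\vartheta-\vartheta\|_{\ell^2}^2\le\int_{-\Omega}^\Omega(\tilde f-f_0-u_\vartheta)^2.\tag{24}$$

Let $Y_v^*$ be the $U_v$-quantile of $F_0+\sum_{k,j}O_{v,k,j}A_{k,j}$ if this is a distribution function, and let $Y_v^*=0$ otherwise. Then $\vartheta^*=\tilde\vartheta(Y^*)$ is a randomized estimator based on $O$. Consider the event
$$\mathcal E=\Big\{\vartheta\in\Theta,\ \max_{v,k,j}|\zeta_{v,k,j}|\le L\Big\}.$$
On $\mathcal E$ we have $Y^*=Y$. By Step 1 and (20), $\mathbb P(\mathcal E^c)=O(h)$. Moreover $\mathbb E\|\vartheta^*-\vartheta\|_{\ell^2}^4\le CL^4h^{4s}$. Using (24) on $\mathcal E$ and the Cauchy–Schwarz inequality on $\mathcal E^c$, we obtain
$$\mathbb E\|\vartheta^*-\vartheta\|_{\ell^2}^2\le\mathcal R_n(\tilde f,W^s(M))+CL^2h^{2s+1/2}.$$
The last term is $o(R_n^*)$, uniformly in $\tilde f$, and $V_n/R_n^*$ is a constant independent of $\eta$. Compare with (23), let $n\to\infty$, and then let $\eta\to0$. This gives the lower bound, and Theorem 3 follows. □

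### 6.5 Proof of Proposition 1

The upper bounds carry over to any smaller model, so only the lower bounds need an argument.

(a) In Step 3 the $A_{k,j}$ are nonnegative. Hence $Y_v$ is nondecreasing in $U_v$ and in the negatives of the Gaussian innovations. Nondecreasing functions of independent variables are associated (Esary et al. 1967). If $m=1$, then $\tau_v=1$ for all $v$, and the vector is strictly stationary.

(b) Write $1/\mathcal F(g)(x)=\Pi(ix)$, where $\Pi$ is a real polynomial of degree $\delta$. For $A\in C_c^\infty(\mathbb R)$, put $\mathcal L_hA=h^\delta\,\Pi(h^{-1}d/dy)A'$. This function is bounded uniformly in $h\le1$, has integral zero, and vanishes outside the support of $A$. It satisfies
$$(h^{\delta+1}A^{[k]})'=g*(\mathcal L_hA)^{[k]}.\tag{25}$$

For $\varphi\in\mathcal S$, the function $D_0\varphi$ is now a multiple of the compactly supported primitive of $\varphi$ of order $\delta+1$. In both lower bounds, replace each $\varphi$ by $\varphi^h=\mathcal L_hD_0\varphi$. Then $D_h\varphi^h=D_0\varphi$. The function $\varphi^h$ is supported in the same interval as $\varphi$ and has vanishing moments of orders $0,1,2$. The difference $\varphi^h-\varphi$ and each of its derivatives are $O(h)$.

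In Section 6.3 this replacement affects only constants. In Section 6.4, (13) is preserved for small $h$. For $\vartheta\in\Theta$, the function $u_\vartheta$ moves by $O(Lh^{s+1})=o(h^s)$ in $\mathbb L^2$, which is negligible in (24).

Next we make the nonnegative functions smooth. In Section 6.3, replace $|D_0\varphi|$ by a fixed majorant in $C_c^\infty(0,1)$. The kernel $H_{v,\ell}$ stays nonnegative, and the covariance bound keeps its order. In Lemma 3, mollify the hat functions slightly. This preserves their integrals, and makes $R_\xi$ a function in $C_c^\infty(-T,2T)$ that does not depend on $h$. Then replace $R_\xi^+$ and $R_\xi^-$ by $R_\xi+\bar R_\xi$ and $\bar R_\xi$. Here $\bar R_\xi\in C_c^\infty(-T,2T)$ majorizes $R_\xi^-$ and is close enough to it in $\mathbb L^1$ for (14) to hold.

By (25), every conditional density $F_v'$ now has the form $g*(f_0+u_v)$, where $u_v$ is supported in $I$ and has integral zero. We have $\|u_v\|_\infty\le Cc_1$ in Section 6.3 and $\|u_v\|_\infty\le CL^2h^s$ in Section 6.4. So $f_0+u_v$ is a density, for small $c_1$ and large $n$. Draw the $X_v$ conditionally independently from these densities, and add i.i.d. errors that are independent of everything else. The resulting observations have the required law. □
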